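# The Distance to Finite Nondecreasing Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor that is monotone on a product of posets need not have a nondecreasing (ND) factorization of any rank. This article determines how much of its sum of squares an ND factorization can nonetheless explain. For a matrix whose row poset is a chain the explained fraction is at least $2/e$, and for a row poset without colliders it is at least $1/2$. Both constants are optimal, and neither depends on the dimensions or on the column poset. Over all row posets with $p$ elements the worst case is $4/\sqrt p+O(1/p)$. Dimension-free guarantees are governed by the size $w$ of the largest antichain with a common upper bound, for which the worst case has order $1/w$. For tensors of any fixed order, the dependence on both parameters is found up to constant factors.

## 1 Introduction

Monotonicity is one of the few properties of a data table that can often be asserted before the data are seen: mortality rises with dose, and weight rises with age. McCormack [6] combined this property with low-rank structure by introducing nondecreasing (ND) factorizations. These express a tensor as a sum of outer products of nonnegative vectors, each of which is nondecreasing on a given poset.

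A tensor with an ND factorization is monotone, but the converse fails as soon as two of the posets are nontrivial [6, Thm 3]. Over two chains, a uniformly random monotone $4\times4$ matrix with entries in $[0,1]$ has an ND factorization with probability only about $0.004\%$ [6, Sec 5]. The remedy suggested there is to project the data onto the cone of tensors with finite ND rank. This raises a question that volumes cannot answer. *If a tensor is only known to be monotone, how much of it can be lost in the projection?* No increase in the rank and no improvement in the fitting algorithm can recover this loss.

For matrices our answers are summarized below. The column poset is arbitrary in every line.

| Row poset | Worst-case fraction of the sum of squares explained |
|---|---|
| A chain | $2/e$ |
| No colliders, that is, no element covers two others | $1/2$ |
| Any poset with $p$ elements | $4/\sqrt p+O(1/p)$ |
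| At most $w$ pairwise incomparable elements below any element | Between $1/(2w)$ and $4w/(w+1)^2$ |

The first line applies to every monotone dose-response table, whatever ordering is placed on the treatments. Each of the four guarantees is achieved by applying an explicit linear map to the columns.

For chains, the finite ND rank cone also appears elsewhere in statistics. Up to an additive constant its elements are the entirely monotone regression functions of Fang, Guntuboyina and Sen [4]. With the order reversed they are discrete versions of the scale mixtures of uniform densities studied by Pavlides and Wellner [7]. Strict inclusion in the monotone cone is recorded in [4, Lemma 2.1], but we know of no earlier estimate of the relative distance between the two cones.

Our tools come from the theory of Hardy's inequality. Sharp bounds for the Hardy operator minus the identity on decreasing functions are proved in [5, 9], and Hardy inequalities on partially ordered spaces are studied in [1]. We borrow from that theory the standard device of testing an inequality on indicator functions.

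The paper is arranged as follows. Sections 2 and 3 fix notation and give two ways of estimating a projection, and Section 4 defines the explained fraction. Section 5 treats chains and finds the ND rank that is needed to approach $2/e$. Section 6 treats posets without colliders, and Section 7 measures the effect of colliders. Section 8 extends the bounds to tensors of higher order.

## 2 Notation

All posets are finite, and $[p]=\{1,\ldots,p\}$. The order cone $\mathcal C(\mathcal P)$ consists of the nonnegative, nondecreasing functions on $\mathcal P$. An upset is a subset that contains $[x,\infty)=\{y:x\preceq y\}$ whenever it contains $x$. The indicator vector of $\mathcal U$ is $\mathbf 1_{\mathcal U}$, and $\mathbf 1$ is the all-ones vector. A collider consists of two distinct elements and a third that covers both. We write $\Lambda_n$ for the poset with $n$ incomparable elements $1,\ldots,n$ below a greatest element $0$.

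A tensor is *monotone* if it lies in $\mathcal C(\mathcal P_1\times\cdots\times\mathcal P_k)$, so monotone tensors are nonnegative. The ND rank of $\mathbf T$ is the least $r$ for which $\mathbf T=\sum_{i=1}^r\otimes_{j=1}^k\mathbf v^{(ij)}$ with $\mathbf v^{(ij)}\in\mathcal C(\mathcal P_j)$. The set of tensors with finite ND rank is $\mathcal N_{<\infty}$. We put $p_j=|\mathcal P_j|$, and $\mathbf T_{\bullet y}$ is column $y$ of a matrix.

A *weighted poset* has a weight $\mu_x>0$ at each element, and $\langle\mathbf u,\mathbf v\rangle=\sum_x\mu_xu_xv_x$. An entry of a tensor is weighted by the product of the weights of its indices. Norms, adjoints and projections refer to this inner product. Unit weights give the Frobenius norm. Logarithms are natural and $t_+=\max(t,0)$.

## 3 Preliminaries on Projections

A vector in an order cone is a nonnegative combination of the indicators of its upper level sets. Hence $\mathcal N_{<\infty}$ is the polyhedral cone generated by the tensors $\otimes_j\mathbf 1_{\mathcal U_j}$, where each $\mathcal U_j$ is an upset. The projection $\hat{\mathbf T}$ of $\mathbf T$ onto this cone satisfies

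$$\langle\mathbf T-\hat{\mathbf T},\hat{\mathbf T}\rangle=0,\qquad\langle\mathbf T-\hat{\mathbf T},\mathbf G\rangle\le0\quad\text{for all }\mathbf G\in\mathcal N_{<\infty}.\tag{1}$$

We say that $\mathbf S$ *dominates* $\mathbf T$ if $\langle\mathbf S-\mathbf T,\otimes_j\mathbf 1_{\mathcal U_j}\rangle\ge0$ for all upsets $\mathcal U_j$. By (1), $\hat{\mathbf T}$ dominates $\mathbf T$.

**Lemma 1.** *If $\mathbf G\in\mathcal N_{<\infty}$ then $\langle\mathbf T,\mathbf G\rangle\le\|\hat{\mathbf T}\|\|\mathbf G\|$. If $\mathbf S$ dominates $\mathbf T$ then $\|\hat{\mathbf T}\|\le\|\mathbf S\|$.*

*Proof.* By (1), $\langle\mathbf T,\mathbf G\rangle\le\langle\hat{\mathbf T},\mathbf G\rangle$ and $\|\hat{\mathbf T}\|^2=\langle\mathbf T,\hat{\mathbf T}\rangle\le\langle\mathbf S,\hat{\mathbf T}\rangle$. Apply the Cauchy–Schwarz inequality to each. ∎

The tensors $\mathbf G$ that we use all come from the following construction.

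**Lemma 2.** *For $j<k$ let $\mathbf A_j$ be a linear map that sends $\mathbb R_+^{\mathcal P_j}$ into $\mathcal C(\mathcal P_j)$. If $\mathbf T$ is monotone then $(\mathbf A_1\otimes\cdots\otimes\mathbf A_{k-1}\otimes\mathbf I)\mathbf T$ has ND rank at most $p_1\cdots p_{k-1}$.*

*Proof.* With $\mathbf e_x$ denoting a standard basis vector, this tensor equals
$$\sum_{x_1,\ldots,x_{k-1}}\mathbf A_1\mathbf e_{x_1}\otimes\cdots\otimes\mathbf A_{k-1}\mathbf e_{x_{k-1}}\otimes\mathbf T_{x_1\ldots x_{k-1}\bullet},$$
and every factor lies in its order cone. ∎

## 4 The Explained Fraction

Over two chains of length two, a monotone matrix has finite ND rank exactly when $t_{11}-t_{12}-t_{21}+t_{22}\ge0$. The staircase matrix violates this inequality, and its projection is easily found:

$$\mathbf T=\begin{bmatrix}0&1\\1&1\end{bmatrix},\qquad\hat{\mathbf T}=\frac14\begin{bmatrix}1&3\\3&5\end{bmatrix}.$$

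The residual sum of squares is $1/4$ out of a total of $3$. Although $\mathbf T$ has infinite ND rank, an ND factorization explains $11/12$ of it.

**Definition 1 (Explained fraction).** The explained fraction of a non-zero tensor is
$$R^2(\mathbf T)=1-\min_{\boldsymbol\theta\in\mathcal N_{<\infty}}\frac{\|\mathbf T-\boldsymbol\theta\|^2}{\|\mathbf T\|^2}=\frac{\|\hat{\mathbf T}\|^2}{\|\mathbf T\|^2}.$$
For weighted posets $\mathcal P_1,\ldots,\mathcal P_{k-1}$, let $\rho(\mathcal P_1,\ldots,\mathcal P_{k-1})$ be the infimum of $R^2(\mathbf T)$ over all weighted posets $\mathcal Q$ and all non-zero monotone tensors on $\mathcal P_1\times\cdots\times\mathcal P_{k-1}\times\mathcal Q$.

Sums of squares are not centered here, so $R^2(\mathbf T)$ is the squared cosine of the angle between a monotone $\mathbf T$ and $\mathcal N_{<\infty}$. The number $\rho(\mathcal P)$ is the best guarantee for a matrix that can be given from its row poset alone.

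**Definition 2 (Collider number).** The collider number $w(\mathcal P)$ is the largest size of an antichain in $\mathcal P$ that has a common upper bound.

A poset has $w(\mathcal P)=1$ if and only if it has no colliders, because a minimal common upper bound of two incomparable elements must cover two distinct elements. These are exactly the posets with simplicial order cones [6, Thm 2]. An umbrella order has collider number two, and $w(\Lambda_n)=n$.

Weights are convenient in constructions, but they can always be removed. To *stretch* a poset is to replace each element by a chain of copies, with all copies of $x$ below all copies of $y$ whenever $x\prec y$. Stretching preserves the collider number.

**Lemma 3.** *Let $\mathbf T\ne\mathbf 0$ be monotone on a product of weighted posets and let $\epsilon>0$. There is a monotone $\mathbf T'$ on stretched posets with unit weights such that $R^2(\mathbf T')\le R^2(\mathbf T)+\epsilon$. Posets that already have unit weights need not be changed.*

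*Proof.* Changing every weight by a factor close to one changes every norm by a factor close to one, so $R^2(\mathbf T)$ is continuous in the weights. It is also unchanged when the weights of one poset are rescaled. We may therefore assume that the weights are integers.

Replace each $x$ by $\mu_x$ copies and let $\mathbf T'$ repeat the entries of $\mathbf T$, so that $\|\mathbf T'\|=\|\mathbf T\|$. Averaging over copies maps order cones into order cones. It thus sends any $\boldsymbol\theta'$ of finite ND rank to some $\boldsymbol\theta$ of finite ND rank, and $\|\mathbf T-\boldsymbol\theta\|\le\|\mathbf T'-\boldsymbol\theta'\|$ by Jensen's inequality. ∎

In particular, $\mathcal Q$ may be required to have unit weights in Definition 1.

## 5 Chains

List the elements of a weighted chain $\mathcal P$ from largest to smallest, and assign them consecutive intervals of lengths $\mu_x$ starting at $0$. This identifies $\mathbb R^{\mathcal P}$ isometrically with a space of step functions in $L^2(0,\infty)$ that vanish beyond the last interval. The orthogonal projection $\Pi$ onto this space averages over the intervals. It sends nonnegative, nonincreasing functions into $\mathcal C(\mathcal P)$.

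Let $\chi_s$ be the indicator of $(0,s]$ and let $\ell_s(x)=(\log(s/x))_+$. For $s\le t$ and $\lambda=\log(t/s)$ we have $\ell_t=\ell_s+\lambda$ on $(0,s]$. Since $\int_0^s\ell_s^n=n!\,s$, it follows that

$$\begin{gathered}\langle\chi_s,\chi_t\rangle=\langle\ell_s,\chi_t\rangle=s,\qquad\langle\chi_s,\ell_t\rangle=s(1+\lambda),\\ \langle\ell_s,\ell_t\rangle=s(2+\lambda),\qquad\langle\ell_s^2,\ell_t\rangle=s(6+2\lambda).\end{gathered}\tag{2}$$

Our approximation uses a dilated form of the dual Hardy operator,

$$(Bu)(x)=\frac1e\int_{x/e}^\infty\frac{u(y)}y\,dy,\qquad\text{for which}\qquad B\chi_s=e^{-1}\ell_{es}.$$

**Theorem 1.** *If $\mathcal P$ is a weighted chain then $\rho(\mathcal P)\ge2/e$. Specifically, if $\mathbf T$ is monotone on $\mathcal P\times\mathcal Q$, applying $\Pi B$ to each column gives a matrix $\boldsymbol\theta$ of ND rank at most $|\mathcal P|$ with*
$$\|\mathbf T-\boldsymbol\theta\|^2\le(1-2/e)\|\mathbf T\|^2.$$

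*Proof.* If $u\ge0$ then $Bu$ is nonnegative and nonincreasing, so Lemma 2 gives the bound on the ND rank. Put $\delta_s=\chi_s-B\chi_s$. For $s\le t$ and $\lambda=\log(t/s)$, (2) gives

$$\langle\delta_s,\ell_{et}\rangle=s(2+\lambda)-e^{-1}\cdot es(2+\lambda)=0.\tag{3}$$

Therefore
$$\langle\delta_s,\delta_t\rangle=\langle\delta_s,\chi_t\rangle=s-e^{-1}\langle\ell_{es},\chi_t\rangle\le s-e^{-1}\langle\ell_{es},\chi_s\rangle=(1-2/e)\langle\chi_s,\chi_t\rangle.$$
Each column of $\mathbf T$ is a finite sum $u=\sum_sc_s\chi_s$ with $c_s\ge0$. As $\Pi u=u$,
$$\|u-\Pi Bu\|^2\le\|u-Bu\|^2=\sum_{s,t}c_sc_t\langle\delta_s,\delta_t\rangle\le(1-2/e)\|u\|^2.$$
Summing over the columns, with their weights, completes the proof. ∎

The constant cannot be improved even when both posets are chains with unit weights. The extremal matrices are staircases bounded by a hyperbola.

**Theorem 2.** *Let $p\ge3$, and give $[p]$ unit weights and the reversed order. Let $\mathbf D$ be the monotone $p\times p$ matrix with $D_{ij}=1$ if $ij\le p$ and $D_{ij}=0$ otherwise. Then*
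$$\frac2e\le R^2(\mathbf D)\le\frac2e\cdot\frac{\log p+2}{\log p-1}.$$

*Proof.* The lower bound is Theorem 1. For a function $\psi$, let $\mathbf M(\psi)$ be the $p\times p$ matrix with entries $\int_{i-1}^i\int_{j-1}^j\psi(xy)\,dy\,dx$. The substitution $z=xy$ and Jensen's inequality give

$$\sum_{i\le i_0}\sum_{j\le j_0}M(\psi)_{ij}=\langle\psi,\ell_{i_0j_0}\rangle,\qquad\|\mathbf M(\psi)\|^2\le\langle\psi^2,\ell_{p^2}\rangle.\tag{4}$$

We claim that $\mathbf S=\mathbf M(B\chi_p)$ dominates $\mathbf D$. Since $\mathbf D\le\mathbf M(\chi_p)$ entrywise, it is enough by (4) to show that $\langle\delta_p,\ell_c\rangle\le0$ for every $c>0$. Write $c=pe^{1-v}$. By (2) and (3),

$$\langle\delta_p,\ell_c\rangle=\begin{cases}0,&v\le0,\\ p\big(2-v-e^{-v}(2+v)\big),&0\le v\le1,\\ c\big(1-(2+v)/e\big),&v\ge1.\end{cases}$$

The middle expression is nonpositive because $e^v(2-v)=\sum_{n\ge0}(2-n)v^n/n!\le2+v$. The last is negative because $e<3$. This proves the claim.

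By (2) and (4), $\|\mathbf S\|^2\le e^{-2}\langle\ell_{ep}^2,\ell_{p^2}\rangle=(2/e)\,p(\log p+2)$. Also $\|\mathbf D\|^2=\sum_{j=1}^p\lfloor p/j\rfloor\ge p(\log p-1)$. Lemma 1 now gives the upper bound. ∎

The rank in Theorem 1 can be reduced from $p$ to the order of $\log p$ at an arbitrarily small cost, and this order is necessary.

**Corollary 1.** *Let $\mathcal P$ be a chain with $p$ elements and unit weights, and let $\epsilon>0$. For every monotone $\mathbf T$ on $\mathcal P\times\mathcal Q$ there is a $\boldsymbol\theta$ of ND rank at most $2+\log p/\log(1+\epsilon)$ with*
$$\|\mathbf T-\boldsymbol\theta\|^2\le(1-2/e+\epsilon)\|\mathbf T\|^2.$$
*On the other hand, every real matrix $\boldsymbol\theta$ of rank $r$ satisfies $\|\mathbf D-\boldsymbol\theta\|^2\ge\big(1-\frac{4r}{\log p-1}\big)\|\mathbf D\|^2$.*

*Proof.* Put $t_0=0$ and $t_{i+1}=\min(p,\lfloor(1+\epsilon)t_i\rfloor+1)$, stopping at $p$. This divides $(0,p]$ into at most $2+\log p/\log(1+\epsilon)$ blocks $(t_i,t_{i+1}]$. Let $\Pi'$ average over these blocks.

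For $s\in[p]$, the function $\chi_s-\Pi'\chi_s$ vanishes unless $t_i<s<t_{i+1}$ for some $i$. In that case it is supported on a block whose length $L$ satisfies $2\le L\le\epsilon t_i+1$, and its squared norm is at most $L/4\le\epsilon t_i$. Hence
$$\langle\chi_s-\Pi'\chi_s,\chi_t-\Pi'\chi_t\rangle\le\epsilon\langle\chi_s,\chi_t\rangle\qquad\text{for all }s,t\in[p].$$
Expanding each column as in Theorem 1 gives $\|\mathbf T-\Pi'\mathbf T\|^2\le\epsilon\|\mathbf T\|^2$.

Now apply Theorem 1 to $\Pi'\mathbf T$, regarded as a matrix on the chain of blocks weighted by their lengths. The resulting $\boldsymbol\theta$ has the required ND rank. The errors $\mathbf T-\Pi'\mathbf T$ and $\Pi'\mathbf T-\boldsymbol\theta$ are orthogonal, which gives the first statement.

For the second, the positive vector $v_j=j^{-1/2}$ satisfies $\mathbf D\mathbf v\le2\sqrt p\,\mathbf v$ entrywise. As $\mathbf D$ is symmetric and nonnegative, its singular values are at most $2\sqrt p$. The Eckart–Young theorem gives $\|\mathbf D-\boldsymbol\theta\|^2\ge\|\mathbf D\|^2-4rp$. ∎

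## 6 Posets Without Colliders

A general poset has no dilations, but it does have an averaging operator. Let $\bar\mu_x$ be the total weight of $[x,\infty)$, and define

$$(\mathbf H\mathbf u)_x=\frac{\langle\mathbf u,\mathbf 1_{[x,\infty)}\rangle}{\bar\mu_x},\qquad\mathbf K\mathbf u=\sum_x\frac{\mu_xu_x}{\bar\mu_x}\mathbf 1_{[x,\infty)}.$$

The map $\mathbf K$ is the adjoint of $\mathbf H$. It sends nonnegative vectors into $\mathcal C(\mathcal P)$, and $\langle\mathbf K\mathbf u,\mathbf 1\rangle=\langle\mathbf u,\mathbf 1\rangle$. For $\mathbf u\in\mathcal C(\mathcal P)$ we have $\mathbf H\mathbf u\ge\mathbf u$ entrywise, and so

$$\langle\mathbf u,\mathbf K\mathbf u\rangle\ge\|\mathbf u\|^2.\tag{5}$$

Parts (a) and (c) of the next lemma adapt classical proofs of the Hardy and maximal inequalities.

**Lemma 4.** *Let $w=w(\mathcal P)$ and $\mathbf u\ge\mathbf 0$.*

*(a) $\|\mathbf K\mathbf u\|^2\le2w\langle\mathbf u,\mathbf K\mathbf u\rangle$.*

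*(b) With unit weights, $\|\mathbf K\mathbf u\|^2\le2\langle\mathbf u,\mathbf K\mathbf u\rangle+\frac14\langle\mathbf u,\mathbf 1\rangle^2$.*

*(c) The operator norm of $\mathbf K$ is at most $2\sqrt w$.*

*Proof.* Put $a_x=\mu_xu_x/\bar\mu_x$, and let $n_{xx'}$ be the weight of $[x,\infty)\cap[x',\infty)$. Then $(\mathbf K\mathbf u)_y=\sum_{x\preceq y}a_x$ and $\|\mathbf K\mathbf u\|^2=\sum_{x,x'}a_xa_{x'}n_{xx'}$. The comparable pairs, including those with $x=x'$, contribute

$$\sum_{x,x'\text{ comparable}}a_xa_{x'}n_{xx'}\le2\sum_{x\preceq x'}a_xa_{x'}\bar\mu_{x'}=2\langle\mathbf u,\mathbf K\mathbf u\rangle.\tag{6}$$

For (a), the set $\{x:x\preceq y\}$ has no antichain with more than $w$ elements. By Dilworth's theorem [3] it splits into at most $w$ chains. The Cauchy–Schwarz inequality then bounds $(\mathbf K\mathbf u)_y^2$ by $w$ times the sum of $a_xa_{x'}$ over comparable $x,x'\preceq y$. Multiply by $\mu_y$, sum over $y$, and use (6).

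For (b), incomparable elements satisfy $\bar\mu_x,\bar\mu_{x'}\ge n_{xx'}+1$. Hence
$$a_xa_{x'}n_{xx'}\le u_xu_{x'}\frac{n_{xx'}}{(n_{xx'}+1)^2}\le\frac{u_xu_{x'}}4.$$
Adding these terms to (6) gives the claim.

For (c), fix $\lambda>0$. Each minimal element $x$ of $\mathcal L_\lambda=\{x:(\mathbf H\mathbf u)_x>\lambda\}$ satisfies
$$\tfrac\lambda2\bar\mu_x\le\sum_{y\succeq x}\mu_y(u_y-\tfrac\lambda2)_+.$$
The corresponding sets $[x,\infty)$ cover $\mathcal L_\lambda$, and no element lies in more than $w$ of them. Thus
$$\tfrac\lambda2\sum_{y\in\mathcal L_\lambda}\mu_y\le w\sum_y\mu_y(u_y-\tfrac\lambda2)_+.$$
Integrating over $\lambda$ gives $\frac14\|\mathbf H\mathbf u\|^2\le w\|\mathbf u\|^2$. Since $\mathbf H$ has nonnegative entries, this bounds its operator norm and hence that of its adjoint. ∎

**Theorem 3.** *Every weighted poset satisfies $\rho(\mathcal P)\ge1/(2w(\mathcal P))$. In particular, $\rho(\mathcal P)\ge1/2$ if $\mathcal P$ has no colliders. The constant $1/2$ is optimal for such posets, even with unit weights.*

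*Proof.* Let $\mathbf T\neq\mathbf 0$ be monotone and apply $\mathbf K$ to its columns to obtain $\mathbf G\in\mathcal N_{<\infty}$. Lemma 1, Lemma 4(a) and (5) give
$$\|\hat{\mathbf T}\|^2\ge\frac{\langle\mathbf T,\mathbf G\rangle^2}{\|\mathbf G\|^2}\ge\frac{\langle\mathbf T,\mathbf G\rangle}{2w(\mathcal P)}\ge\frac{\|\mathbf T\|^2}{2w(\mathcal P)}.$$

To prove optimality we spread the matrix $\mathbf D$ over a tree. Let $\mathcal P$ be the complete $b$-ary tree with $p\ge3$ levels, whose least element is the root. The root has level $p$, the leaves have level $1$, and a node at level $i$ has weight $b^{i-p}$. Each level then has total weight one, and $[z,\infty)$ has weight $\mu_z$ in each level that it meets.

Let $\mathcal Q$ consist of the pairs $(j,y)$ with $j\in[p]$ and $y$ a node at level $\lfloor p/j\rfloor$. Give $\mathcal Q$ unit weights, and put $(j,y)\preceq(j',y')$ when $j'\le j$ and $y'\preceq y$. The matrix with columns $\mathbf T_{\bullet(j,y)}=\mathbf 1_{[y,\infty)}$ is monotone, and
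$$\|\mathbf T\|^2=\sum_{j=1}^p\lfloor p/j\rfloor\ge p(\log p-1).$$

Let $\mathbf M=\mathbf M(\ell_p/2)$ be as in (4). Define $\mathbf S'$ by multiplying $T_{x,(j,y)}$ by $M_{ij}$, where $i$ is the level of $x$. Let $\mathbf S''$ have columns $\mathbf S''_{\bullet(j,y)}=b^{-1}\mathbf 1_{[y^-,\infty)}$, where $y^-$ is the parent of $y$; this column is zero if $y$ is the root. From (2), (4) and $b\bar\mu_y\le\bar\mu_{y^-}\le2b\bar\mu_y$ we obtain
$$\|\mathbf S'\|^2\le\|\mathbf M\|^2\le\frac p2(\log p+3),\qquad\|\mathbf S''\|^2\le\frac2b\|\mathbf T\|^2.$$

We show that $\mathbf S=\mathbf S'+\mathbf S''$ dominates $\mathbf T$. Every upset of $\mathcal P$ is a disjoint union of sets $[z,\infty)$. So fix a node $z$ at level $i_0$ and an upset $\mathcal V\subseteq\mathcal Q$, and consider the contribution of each column $(j,y)\in\mathcal V$ to $\langle\mathbf S-\mathbf T,\mathbf 1_{[z,\infty)}\otimes\mathbf 1_{\mathcal V}\rangle$.

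- If $y$ and $z$ are incomparable, the column of $\mathbf T$ vanishes on $[z,\infty)$, and the contribution is nonnegative.
- If $z\prec y$, then $z\preceq y^-$, and the contribution is at least $\bar\mu_{y^-}/b-\bar\mu_y\ge0$.
- The elements of $\mathcal Q$ with $y\preceq z$ form a chain, with one member for each $j\le p/i_0$. If $\mathcal V$ meets this chain, it contains exactly the members with $j\le j_0$, for some $j_0\le p/i_0$. By (2) and (4), their total contribution is at least
$$\mu_z\sum_{i\le i_0}\sum_{j\le j_0}(M_{ij}-1)=\mu_z\frac{i_0j_0}2\log\frac p{i_0j_0}\ge0.$$

By Lemma 1,
$$\sqrt{R^2(\mathbf T)}\le\sqrt{\frac{\log p+3}{2(\log p-1)}}+\sqrt{\frac2b}.$$
Let $p,b\to\infty$, and remove the weights with Lemma 3. ∎

## 7 The Effect of Colliders

### 7.1 The Worst Poset of a Given Size

For a poset with $p$ elements the guarantee of Theorem 3 can be as weak as order $1/p$. Mixing $\mathbf K$ with the column mean improves this to order $p^{-1/2}$, and gives the optimal leading constant.

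**Theorem 4.** *With unit weights, every poset $\mathcal P$ with $p$ elements and every $\Lambda_n$ with $n\ge2$ satisfy*
$$\rho(\mathcal P)\ge\frac{4\sqrt p}{(\sqrt p+2)^2},\qquad\rho(\Lambda_n)\le\frac{4\sqrt n}{(\sqrt n+1)^2}.$$
*Consequently the minimum of $\rho(\mathcal P)$ over posets with $p$ elements is $4/\sqrt p+O(1/p)$.*

*Proof.* Put $a=2/(\sqrt p+2)$, so that $(1-a)^2/p=a^2/4$. The map
$$\mathbf A\mathbf u=a\mathbf K\mathbf u+(1-a)\frac{\langle\mathbf u,\mathbf 1\rangle}p\mathbf 1$$
satisfies the hypothesis of Lemma 2. For $\mathbf u\in\mathcal C(\mathcal P)$, expanding the square and then using Lemma 4(b) and (5) gives

$$\begin{aligned}\|\mathbf u\|^2-\|\mathbf u-\mathbf A\mathbf u\|^2&=2a\langle\mathbf u,\mathbf K\mathbf u\rangle-a^2\|\mathbf K\mathbf u\|^2+\frac{(1-a)^2}p\langle\mathbf u,\mathbf 1\rangle^2\\&\ge2a(1-a)\langle\mathbf u,\mathbf K\mathbf u\rangle\ge\frac{4\sqrt p}{(\sqrt p+2)^2}\|\mathbf u\|^2.\end{aligned}$$

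Applying $\mathbf A$ to every column proves the lower bound.

For the upper bound let $\sigma=\sqrt n$, and let $\xi$ have the beta density $\pi(\xi)=(\sigma-1)(1-\xi)^{\sigma-2}$ on $(0,1)$. Its first two moments are $1/\sigma$ and $2/(\sigma(\sigma+1))$. Given $\xi$, form a random set $W\subseteq[n]$ by including each element independently with probability $\xi$. Let $\mathcal Q$ be the poset of subsets of $[n]$, weighted by the distribution of $W$. Define
$$\mathbf T_{\bullet W}=\mathbf 1_{W\cup\{0\}},\qquad\mathbf S_{\bullet W}=\mathbb E(\xi\mid W)\big(\mathbf 1_{[n]}+\sigma\mathbf e_0\big).$$
The matrix $\mathbf T$ is monotone, and
$$\|\mathbf T\|^2=1+n\,\mathbb E\xi=1+\sigma,\qquad\|\mathbf S\|^2\le2\sigma^2\,\mathbb E\xi^2=\frac{4\sigma}{\sigma+1}.$$
By Lemma 1 it remains to show that $\mathbf S$ dominates $\mathbf T$.

A non-empty upset of $\Lambda_n$ has the form $\mathcal U=I\cup\{0\}$ with $I\subseteq[n]$. For an upset $\mathcal V\subseteq\mathcal Q$ put
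$$F(\xi)=\Pr(W\in\mathcal V\mid\xi),\qquad F_i(\xi)=\Pr(W\in\mathcal V\mid\xi,\,i\in W)-\Pr(W\in\mathcal V\mid\xi,\,i\notin W).$$
Each $F_i$ is nonnegative because $\mathcal V$ is an upset. The chain rule gives $\sum_iF_i=F'$, which is the Margulis–Russo formula [8]. Since $\Pr(i\in W,\,W\in\mathcal V\mid\xi)=\xi F+\xi(1-\xi)F_i$,
$$\langle\mathbf T,\mathbf 1_{\mathcal U}\otimes\mathbf 1_{\mathcal V}\rangle\le\mathbb E\big[(1+|I|\xi)F+\xi(1-\xi)F'\big].$$
The function $\xi(1-\xi)\pi(\xi)$ vanishes at both endpoints and has derivative $(1-\sigma\xi)\pi(\xi)$. Integration by parts therefore turns the right-hand side into
$$(|I|+\sigma)\,\mathbb E[\xi F]=\langle\mathbf S,\mathbf 1_{\mathcal U}\otimes\mathbf 1_{\mathcal V}\rangle.$$
The final statement follows by taking $n=p-1$. ∎

The column poset in this proof is exponentially large. Up to a logarithmic factor, the same loss already occurs for square matrices.

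**Theorem 5.** *With unit weights, there are monotone zero-one matrices on $\Lambda_n\times\Lambda_n$ with $R^2(\mathbf T)=O(n^{-1/2}\log n)$.*

*Proof.* Fill row $0$ and column $0$ of $\mathbf T$ with ones. Let the other entries be independent Bernoulli variables with mean $\beta=n^{-1/2}\log n$. The result is monotone. For $I,J\subseteq[n]$ let $X_{IJ}$ be the sum of the entries in $I\times J$. As $\mathbb E\exp(X_{IJ})\le\exp(2\beta|I||J|)$, Markov's inequality shows that

$$X_{IJ}\le2\beta|I||J|+2(|I|+|J|)\log n\tag{7}$$

fails with probability at most $n^{-2(|I|+|J|)}$. Over non-empty $I$ and $J$ these probabilities sum to $((1+n^{-2})^n-1)^2$, which tends to zero. Also $\|\mathbf T\|^2\ge\beta n^2/2$ with probability tending to one, by Chebyshev's inequality.

Fix an outcome with both properties. Let $\mathbf S$ equal $1+2\log n$ in row $0$ and column $0$, and $2\beta$ elsewhere. By (7), $\mathbf S$ dominates $\mathbf T$. Since $\|\mathbf S\|^2=O(n\log^2n)$, Lemma 1 gives the result. ∎

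### 7.2 The Worst Poset With a Given Collider Number

The poset $\Lambda_w$ has $\rho$ of order $w^{-1/2}$, while Theorem 3 only guarantees order $1/w$. Posets made of many overlapping copies of $\Lambda_w$ show that $1/w$ is the correct order in general.

**Theorem 6.** *For every $w\ge2$,*
$$\frac1{2w}\le\inf_{\mathcal P:\,w(\mathcal P)=w}\rho(\mathcal P)\le\frac{4w}{(w+1)^2}.$$
*The infimum may be restricted to unit weights.*

*Proof.* The lower bound is Theorem 3 and the last sentence follows from Lemma 3.

For the upper bound take a large integer $d$ and put $n=d^2$. Let $\mathcal P$ consist of the points of the grid $[w]^n$, with weight $1$, and its axis-parallel lines, with weight $1/n$. Each point lies below the $n$ lines through it, so $w(\mathcal P)=w$.

A *subgrid* $W$ is a set of points obtained by fixing the values of $d$ coordinates, whose index set we call $J(W)$. A *neighbor* of $W$ is a point that disagrees with exactly one of the fixed values. Let $\mathcal Q$ consist of the subgrids, pairwise incomparable and each of weight $\binom nd^{-1}$, together with a greatest element $\top$ of weight $d^{-1/2}$.

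Let $\mathbf T_{\bullet W}$ be the indicator of the points of $W$ and the lines that meet $W$, and let $\mathbf T_{\bullet\top}=\mathbf 1$. This matrix is monotone. With $c=(w-1)/(w+1)$, define $\mathbf S_{\bullet\top}=2\cdot\mathbf 1$ and

$$S_{xW}=\begin{cases}1-c,&x\text{ a point of }W,\\1+c,&x\text{ a line that meets }W,\\1/d,&x\text{ a neighbor of }W,\\0,&\text{otherwise.}\end{cases}$$

To see that $\mathbf S$ dominates $\mathbf T$, take an upset $\mathcal U\subseteq\mathcal P$ and let $X$ be its set of points. For $x\in X$, let $I_x$ be the set of directions in which the line through $x$ contains another point of $X$. A point $x\in X\cap W$ accounts for $n-|I_x|$ lines that belong to $\mathcal U$, meet $W$, and contain no other point of $X$. For each $i\in I_x\cap J(W)$, it also accounts for a neighbor of $W$ in $X$ that differs from $x$ only in coordinate $i$. No line or neighbor is counted twice. Since $c\le1$,

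$$\langle\mathbf S_{\bullet W}-\mathbf T_{\bullet W},\mathbf 1_{\mathcal U}\rangle\ge\sum_{x\in X\cap W}\Big(\frac{|I_x\cap J(W)|}d-c\frac{|I_x|}n\Big)\ge-\sum_{x\in X\cap W}\Big|\frac{|I_x\cap J(W)|}d-\frac{|I_x|}n\Big|.$$

Each point lies in exactly one subgrid for each $d$-element set $J\subseteq[n]$. For a uniformly random $J$, the hypergeometric proportion $|I_x\cap J|/d$ has mean $|I_x|/n$ and variance at most $1/d$. The weighted contribution of any collection of subgrids is therefore at least $-|X|d^{-1/2}$. Every non-empty upset of $\mathcal Q$ also contains $\top$, which contributes at least $|X|d^{-1/2}$. This proves domination.

A subgrid has $d(w-1)|W|$ neighbors. The lines that meet it have total weight $\tau|W|$, where $\tau=\frac{n-d}{nw}+\frac dn$. The weighted sum of $|W|$ over all subgrids is $w^n$, so

$$\begin{aligned}w^{-n}\|\mathbf T\|^2&=1+\tau+d^{-1/2}(1+1/w),\\w^{-n}\|\mathbf S\|^2&=(1-c)^2+(1+c)^2\tau+(w-1)/d+4d^{-1/2}(1+1/w).\end{aligned}$$

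As $d\to\infty$ we have $\tau\to1/w$ and $\|\mathbf S\|^2/\|\mathbf T\|^2\to4w/(w+1)^2$. Apply Lemma 1. ∎

Large collider numbers are the only obstruction to a dimension-free guarantee.

**Corollary 2.** *For a family of posets, $\rho(\mathcal P)$ is bounded away from zero over all members and all weights if and only if the collider numbers of the members are bounded. If the family is closed under stretching, the same holds with unit weights only.*

*Proof.* Sufficiency is Theorem 3. Conversely, a poset with collider number $w\ge2$ contains an induced copy of $\Lambda_w$. Give its elements weight $1$ and all other elements weight $\epsilon$. Extend the matrix $\mathbf T$ from the proof of Theorem 4 by letting column $W$ be the indicator of the upset generated by $W\cup\{0\}$. Extend $\mathbf S$ so that it agrees with $\mathbf T$ on the new rows.

Upsets of $\mathcal P$ restrict to upsets of $\Lambda_w$, so $\mathbf S$ still dominates $\mathbf T$. Letting $\epsilon\to0$ shows that the infimum of $\rho(\mathcal P)$ over all weights is at most $4/\sqrt w$. The last statement follows from Lemma 3. ∎

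## 8 Tensors of Higher Order

For tensors the losses from different modes can compound. The next theorem shows that, up to a constant factor for each mode, the worst cases above simply multiply.

**Theorem 7.** *Let $m=k-1\ge1$, and let $\mathcal P_1,\ldots,\mathcal P_m$ be weighted posets with collider numbers $w_j$. Then*
$$\prod_{j=1}^m\frac1{4w_j}\le\rho(\mathcal P_1,\ldots,\mathcal P_m)\le\prod_{j=1}^m\rho(\mathcal P_j).$$
*If these posets have unit weights then $\rho(\mathcal P_1,\ldots,\mathcal P_m)\ge(p_1\cdots p_m)^{-1/2}$. If they are chains, with any weights, then $\rho(\mathcal P_1,\ldots,\mathcal P_m)\ge e^{-m/2}$.*

*Proof.* Let $\mathbf T\ne\mathbf 0$ be monotone. Apply the operator $\mathbf K$ of $\mathcal P_j$ along mode $j$, for every $j\le m$, to obtain $\mathbf G\in\mathcal N_{<\infty}$. Each corresponding operator $\mathbf H$ preserves entrywise inequalities and does not decrease $\mathbf T$. Hence $\langle\mathbf T,\mathbf G\rangle\ge\|\mathbf T\|^2$, and Lemma 1 gives

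$$\|\hat{\mathbf T}\|\|\mathbf G\|\ge\|\mathbf T\|^2.\tag{8}$$

By Lemma 4(c), $\|\mathbf G\|^2\le\|\mathbf T\|^2\prod_j4w_j$. This proves the first lower bound.

Suppose next that the $\mathcal P_j$ have unit weights. Replace each slice $\mathbf T_{\bullet\cdots\bullet y}$ by the constant array with the same mean, and call the result $\mathbf G'$. Then $\mathbf G'\in\mathcal N_{<\infty}$ and $\langle\mathbf T,\mathbf G'\rangle=\|\mathbf G'\|^2$, so $\|\mathbf G'\|\le\|\hat{\mathbf T}\|$. Each slice of $\mathbf G$ is nonnegative and has the same sum as the corresponding slice of $\mathbf T$, so its norm is at most that sum. Thus $\|\mathbf G\|\le(p_1\cdots p_m)^{1/2}\|\mathbf G'\|$, and (8) gives the second lower bound.

For chains we work in $L^2(0,\infty)$ as in Section 5. The Hardy operator $(H_0u)(x)=x^{-1}\int_0^xu$ has norm $2$ and commutes with its adjoint $(K_0u)(x)=\int_x^\infty u(y)\,dy/y$; see [2]. Letting operators act on the first $m$ modes, put
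$$N=\|K_0^{\otimes m}\mathbf T\|=\|H_0^{\otimes m}\mathbf T\|,\qquad G_1=(eB)^{\otimes m}\mathbf T,\qquad G_2=(K_0H_0)^{\otimes m}\mathbf T.$$
By (2), $\langle\chi_s,eB\chi_t\rangle\ge2\min(s,t)$ for all $s,t$. Hence $\langle u,eBv\rangle\ge2\langle u,v\rangle$ for $u,v\in\mathcal C(\mathcal P_j)$. This inequality can be used in one mode after another, because applying $B$ along one mode keeps the fibres along the remaining modes in their order cones. Since also $(eBu)(x)=(K_0u)(x/e)$, we obtain
$$\langle\mathbf T,G_1\rangle\ge2^m\|\mathbf T\|^2,\qquad\|G_1\|=e^{m/2}N,\qquad\langle\mathbf T,G_2\rangle=N^2,\qquad\|G_2\|\le2^mN.$$
Applying $\Pi$ along the first $m$ modes sends $G_1$ and $G_2$ into $\mathcal N_{<\infty}$ by Lemma 2. It preserves their inner products with $\mathbf T$ and does not increase their norms. Two applications of Lemma 1 give
$$\|\hat{\mathbf T}\|^2\ge\frac{2^m\|\mathbf T\|^2}{e^{m/2}N}\cdot\frac N{2^m}=e^{-m/2}\|\mathbf T\|^2.$$

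For the upper bound, take non-zero monotone matrices $\mathbf T^{(j)}$ on $\mathcal P_j\times\mathcal Q_j$. Let $\mathcal Q=\times_j\mathcal Q_j$ with the product weights, and for $y=(y_1,\ldots,y_m)\in\mathcal Q$ define
$$T_{x_1\ldots x_my}=\prod_jT^{(j)}_{x_jy_j},\qquad S_{x_1\ldots x_my}=\prod_j\hat T^{(j)}_{x_jy_j}.$$
The tensor $\mathbf T$ is monotone. Replace its factors $\mathbf T^{(j)}$ by $\hat{\mathbf T}^{(j)}$ one at a time. Each new tensor dominates the previous one, since $\hat{\mathbf T}^{(j)}$ dominates $\mathbf T^{(j)}$, the other factors are nonnegative, and fixing all coordinates but $y_j$ in an upset of $\mathcal Q$ leaves an upset of $\mathcal Q_j$. Therefore $\mathbf S$ dominates $\mathbf T$, and Lemma 1 gives $R^2(\mathbf T)\le\prod_jR^2(\mathbf T^{(j)})$. ∎

Together with Theorem 4, this places the worst case for given sizes and unit weights between $\prod_jp_j^{-1/2}$ and $4^m\prod_jp_j^{-1/2}$. Together with Theorem 6, it places the worst case for given collider numbers between $4^{-m}\prod_jw_j^{-1}$ and $4^m\prod_jw_j^{-1}$.

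Exponential decay in the order $k$ occurs even when all $k$ posets are chains. For even $k$, the outer product of $k/2$ copies of $\mathbf D$ is dominated by the outer product of $k/2$ copies of $\hat{\mathbf D}$. Its explained fraction is thus at most $(2/e)^{k/2}+o(1)$ as $p\to\infty$.

## 9 Conclusion and Future Directions

Exact ND factorizations are rare among monotone matrices. Nevertheless, if one of the two posets is a chain, an ND factorization of logarithmic rank always explains more than $73\%$ of the sum of squares. Replacing the chain by a poset without colliders lowers the guarantee, at unrestricted rank, to one half. When both posets have large colliders, monotonicity alone does not justify an ND model, since almost all of the matrix can be lost.

Several constants remain undetermined. For $k\ge3$, the worst case when the first $k-1$ posets have no colliders lies between $4^{-(k-1)}$ and $2^{-(k-1)}$, and we do not know whether the upper value is exact. The two bounds in Theorem 6 differ by a factor of less than eight, and we do not know whether the logarithm in Theorem 5 is needed. Finally, only squared error has been considered here. The same question can be posed for the Poisson, multinomial and exponential likelihoods of [6, Sec 10].
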